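\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Transport and entropy versions of Klartag's\\ improved Lichnerowicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klartag improved the spectral gap bound for $t$-log-concave measures, $t>0$, by using the variances of linear functions. Courtade and Fathi showed that the new bound is never attained when it beats the classical one. We ask what happens for the Talagrand and logarithmic Sobolev inequalities, with the variance replaced by the subgaussian constant $\sigma^2$ of linear functions. The Talagrand constant obeys Klartag's formula: it is at most $\sqrt{\sigma^2/t}$. The logarithmic Sobolev constant does not. When $t\sigma^2\geq 1/3$ it is at most $4\sigma^2/(1+t\sigma^2)^2$, and this bound is attained for every value of $t\sigma^2$ in $[1/3,1]$. Klartag's formula does hold for the logarithmic Sobolev constant if one uses the covariances of all exponential tilts. As an application, we identify the $t$-log-concave measures on $\R^d$ whose logarithmic Sobolev constant equals $1/t$.
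\end{abstract}

\section{Introduction and main results}

Let $\mu$ be a probability measure on $\R^d$. The relative entropy and relative Fisher information of a probability measure $\nu=f^2\mu$ are
$$H(\nu|\mu)=\int f^2\log f^2\,d\mu,\qquad I(\nu|\mu)=4\int|\nabla f|^2d\mu .$$
The logarithmic Sobolev constant $C_{LS}(\mu)$ and the Talagrand constant $C_T(\mu)$ are the best constants in the inequalities
$$2H(\nu|\mu)\leq C_{LS}\,I(\nu|\mu),\qquad W_2(\nu,\mu)^2\leq 2C_T\,H(\nu|\mu).$$
The first is required for $f\in C_c^\infty(\R^d)$, and the second for all $\nu$. Here $W_p$ is the $L^p$ Wasserstein distance. We write $C_P(\mu)$ for the best constant in the Poincar\'e inequality $\Var_\mu(f)\leq C_P\int|\nabla f|^2d\mu$.

Throughout, $t>0$. A measure $\mu=e^{-V}dx$ is $t$-log-concave if $V-t|x|^2/2$ is convex, the value $+\infty$ being allowed. For such measures the theorems of Bakry--\'Emery \cite{BE85} and Otto--Villani \cite{OV00} give
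$$C_P\leq C_T\leq C_{LS}\leq 1/t;$$
see \cite{BGL14} for background. The bound on the smallest of these constants was refined in \cite{Kla23}.

\begin{thm}[Klartag]\label{thm:klartag}
A $t$-log-concave probability measure satisfies
$$C_P(\mu)\leq\sqrt{\|\Cov(\mu)\|_{op}/t}.$$
\end{thm}

Courtade and Fathi \cite{CF24} proved that equality forces $\mu$ to have a Gaussian factor of variance $1/t$. So this bound is never attained when it is smaller than $1/t$. We ask whether the two larger constants admit a similar refinement, and if so, whether it is also never attained.

The covariance cannot play the same role for these constants. The standard Gaussian measure conditioned on a half-line has $t=C_T=C_{LS}=1$, and its variance is $1-2/\pi$. Theorem \ref{thm:klartag} is the geometric mean of $1/t$ and of the lower bound on $C_P$ given by linear functions, so we look for the corresponding lower bound on $C_T$. Write $b(\mu)$ for the barycenter of $\mu$, and set
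$$\Lambda(h)=\log\int e^{h\cdot x}d\mu,\qquad \sigma^2(\mu)=\sup_{h\neq0}\frac{2\,(\Lambda(h)-h\cdot b(\mu))}{|h|^2}.$$
By the variational formula for the entropy, the subgaussian constant $\sigma^2$ is the best constant in
\begin{equation}\label{eq:bary}
|b(\nu)-b(\mu)|^2\leq 2\sigma^2 H(\nu|\mu).
\end{equation}
Hence $\sigma^2\leq C_T$, and in particular $t\sigma^2\leq1$.

The comparison with linear functions is now understood up to universal factors. The Kannan--Lov\'asz--Simonovits conjecture $C_P\leq C\|\Cov(\mu)\|_{op}$ for log-concave measures was proved in 2026; see \cite{BKL26,BK26} and the references there. Its analogue $C_{LS}\leq C\sigma^2$ was conjectured by Bizeul \cite{Biz23}, and is proved in the preprint \cite{OAI26} by contradiction, with an unspecified constant. That bound is stronger than ours when $t\sigma^2$ is small enough. It does not improve on $1/t$ when $t\sigma^2\geq1/C$, and Theorem \ref{thm:sharp} below shows that $C\geq4$. The estimates of this paper have explicit constants, and their proofs use none of these results.

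For Talagrand's inequality, Klartag's formula carries over unchanged.

\begin{thm}[Transport]\label{thm:transport}
Let $\mu$ be a $t$-log-concave probability measure on $\R^d$. Then
$$C_T(\mu)\leq\sqrt{\sigma^2(\mu)/t}.$$
\end{thm}

By \cite{BG99}, every $1$-Lipschitz function is then subgaussian under $\mu$, with variance proxy $\sqrt{\sigma^2/t}$. For the logarithmic Sobolev inequality, both parts of our question have a different answer.

\begin{thm}[Sharp logarithmic Sobolev bound]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let $s\in[1/3,1]$, and let $\mu$ be a $t$-log-concave probability measure on $\R^d$ with $t\sigma^2(\mu)\leq s$. Then
\begin{equation}\label{eq:sharp}
C_{LS}(\mu)\leq\frac1t\cdot\frac{4s}{(1+s)^2}.
\end{equation}
\item[(ii)] For every $s\in(0,1)$ there is an even, non-Gaussian, $t$-log-concave probability measure on $\R$ with $t\sigma^2=s$ and $tC_{LS}\geq 4s/(1+s)^2$.
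\end{enumerate}
\end{thm}

Tensor powers of the measures in (ii) give examples in every dimension. So for $t\sigma^2\geq1/3$, the quantity $4\sigma^2/(1+t\sigma^2)^2$ is exactly the largest logarithmic Sobolev constant compatible with $t$ and $\sigma^2$. In contrast with \cite{CF24}, this is an improvement of the classical bound which is attained over a whole range of parameters. Since $4s/(1+s)^2>\sqrt s$ for $1/3\leq s<1$, the inequality $C_{LS}\leq\sqrt{\sigma^2/t}$ is false.

\begin{rem}
Otto and Villani \cite{OV00} deduced from the HWI inequality that $C_{LS}\leq 4C_T/(1+tC_T)^2$. Theorem \ref{thm:sharp} says that $C_T$ may be replaced here by its lower bound $\sigma^2$, provided $t\sigma^2\geq1/3$. For any value of $s=t\sigma^2$, their inequality and Theorem \ref{thm:transport} give the weaker estimate $tC_{LS}\leq4\sqrt s/(1+\sqrt s)^2$. We do not know whether \eqref{eq:sharp} holds for all $s\in(0,1]$. If it does, the best constant in the bound $C_{LS}\leq C\sigma^2$ is $4$.
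\end{rem}

The geometric mean can be restored by using more information on linear functions. Define the exponential tilts of $\mu$, and their largest variance, by
$$\mu_h=e^{h\cdot x-\Lambda(h)}\mu,\qquad \chi(\mu)=\sup_{h\in\R^d}\|\Cov(\mu_h)\|_{op}.$$
This is the square of the tilt-stability constant of \cite{Biz23}. Since $\Cov(\mu_h)=\nabla^2\Lambda(h)$ and the tilts are $t$-log-concave, we have $\sigma^2\leq\chi\leq1/t$.

\begin{thm}[Tilts]\label{thm:tilt}
Let $\mu$ be a $t$-log-concave probability measure on $\R^d$. Then
$$C_{LS}(\mu)\leq\sqrt{\chi(\mu)/t}.$$
\end{thm}

We apply these estimates to the Bakry--\'Emery theorem itself. A measure with $C_P=1/t$ has a Gaussian factor \cite{CZ17}. Ohta and Takatsu \cite{OT20} obtained the same conclusion from the existence of a nonconstant extremal function in the logarithmic Sobolev inequality with constant $1/t$. The half-Gaussian shows that this existence assumption is needed. Without it, the equality cases are as follows.

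\begin{cor}[Rigidity]\label{cor:rigid}
For a $t$-log-concave probability measure $\mu=e^{-V}dx$ on $\R^d$, the following are equivalent:
$$C_{LS}=\frac1t;\qquad C_T=\frac1t;\qquad \sigma^2=\frac1t;\qquad \liminf_{|x|\to\infty}\frac{V(x)}{|x|^2}=\frac t2 .$$
\end{cor}

For stability, \cite[Theorem 1.6]{CF20} shows that $\mu$ almost has a Gaussian factor if it admits a near-extremal function with Lipschitz logarithm. The estimate there depends on the Lipschitz constant and on the energy of that function. (The stability of the near-extremal functions themselves is studied in \cite{KP26}.) These restrictions disappear if $\mu$ may be replaced by one of its tilts.

\begin{cor}[Stability]\label{cor:stab}
Let $\mu$ be a $t$-log-concave probability measure on $\R^d$ with $tC_{LS}(\mu)\geq(1+\epsilon)^{-1}$, where $0<\epsilon<1$. There is an $h\in\R^d$ such that, after a rotation and a translation,
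$$W_1(\mu_h,\bar\mu_h\otimes\gamma_{1/t})\leq\sqrt{3\pi\epsilon/t}.$$
Here $\bar\mu_h$ is the law under $\mu_h$ of the first $d-1$ coordinates, and $\gamma_{1/t}$ is the centered Gaussian measure on $\R$ with variance $1/t$.
\end{cor}

Klartag's proof applies the Poincar\'e inequality to the derivatives of a first eigenfunction. We replace the eigenfunction by an optimizer of a nonlinear problem, and Poincar\'e's inequality by the second variation at that optimizer. Such optimizers were studied by Rothaus \cite{Rot81} for the logarithmic Sobolev inequality, and by Fontbona, Gozlan and Jabir \cite{FGJ17} for transport inequalities. In the logarithmic Sobolev case, the second variation in the directions of translations is also used in \cite{OAI26}. The further ingredients here are a random contraction of Kantorovich potentials for Theorem \ref{thm:transport}, an HWI-type inequality involving only barycenters for Theorem \ref{thm:sharp}, and an optimization over the tilt for Theorem \ref{thm:tilt}.

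\section{Proofs}

The constants $C_T$, $C_{LS}$, $\sigma^2$, $\chi$ and $1/t$ are invariant under translations and scale in the same way under dilations. We may therefore assume that $\mu$ is centered and, when convenient, that $t=1$. The letters $c,C$ denote positive constants that may depend on $\mu$, on $d$ and on the parameters fixed in each proof. They do not enter the final estimates.

\begin{lem}\label{lem:growth}
Let $\mu=e^{-V}dx$ be $t$-log-concave. Then $\int e^{\alpha|x|^2/2}d\mu<\infty$ for every $\alpha<1/\sigma^2$, and $\liminf_{|x|\to\infty}V(x)/|x|^2\geq1/(2\sigma^2)$.
\end{lem}

\begin{proof}
Let $0<\alpha<1/\sigma^2$ and let $Z$ be a standard Gaussian vector. Then
$$\int e^{\alpha|x|^2/2}d\mu=\E e^{\Lambda(\sqrt\alpha Z)}\leq\E e^{\alpha\sigma^2|Z|^2/2}<\infty.$$
Fix a ball $B$ on which $V$ is bounded. For large $|x|$, convexity gives $V\leq V(x)+C$ on the ball $(1-|x|^{-1})x+|x|^{-1}B$, which lies within a bounded distance of $x$. Integrating over that ball shows that $|x|^{-d}\exp(\alpha|x|^2/2-C|x|-V(x))$ is bounded.
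\end{proof}

Call a $t$-log-concave measure \emph{regular} if $V$ is smooth on $\R^d$ and each of its derivatives of order at least two is bounded. We then write $\cL=\Delta-\nabla V\cdot\nabla$, and fix $K$ with $\nabla^2V\leq K\,\Id$.

It suffices to prove the upper bounds of Theorems \ref{thm:transport}, \ref{thm:sharp} and \ref{thm:tilt} for regular measures. Indeed, let $\mu^r$ be the law of $X+\sqrt rZ$, where $X\sim\mu$ and $Z$ is an independent standard Gaussian vector. The potential of $\mu^r$ has Hessian
$$r^{-1}\Id-r^{-2}\Cov(X\mid X+\sqrt rZ=y),$$
and its higher derivatives are multiples of the conditional cumulants. The conditional laws are $(t+1/r)$-log-concave, so their central moments are bounded uniformly in $y$. Hence $\mu^r$ is regular and $t_r$-log-concave, with $t_r=t/(1+rt)$. Moreover
$$\sigma^2(\mu^r)=\sigma^2(\mu)+r,\qquad\chi(\mu^r)=\chi(\mu)+r.$$
If $t\sigma^2(\mu)\leq s\leq1$, then $t_r\sigma^2(\mu^r)\leq(s+rt)/(1+rt)\in[s,1]$. Finally, $C_{LS}$ and $C_T$ are lower semicontinuous as $r\to0$. For $C_{LS}$ one passes to the limit with a fixed test function. For $C_T$ one uses $H(\nu^r|\mu^r)\leq H(\nu|\mu)$ and $W_2(\nu^r,\mu^r)\to W_2(\nu,\mu)$.

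\subsection{Proof of Theorem \ref{thm:transport}}

We take a measure that violates the inequality as much as possible, and perturb it in two ways. Translating it expresses the mean of $\nabla V$ through its barycenter. Composing its Kantorovich potentials with one random step of the Langevin dynamics bounds the same mean from below. This second perturbation takes the place of the Bochner formula, and requires no regularity theory for optimal maps.

\begin{proof}
Let $\mu$ be regular and centered. The case $t\sigma^2=1$ is the bound $C_T\leq1/t$, so we assume $t\sigma^2<1$. Then $\rho:=\sqrt{t/\sigma^2}<1/\sigma^2$. For $\nu$ with finite second moment, set
$$\cF(\nu)=\frac\rho2W_2(\nu,\mu)^2-H(\nu|\mu),\qquad M=\sup\cF .$$
By Lemma \ref{lem:growth}, for $\rho<\alpha<1/\sigma^2$ every probability measure $\nu$ satisfies
\begin{equation}\label{eq:moment}
H(\nu|\mu)\geq\frac\alpha2\int|x|^2d\nu-C.
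\end{equation}
So measures of finite entropy have finite second moment, and the theorem amounts to $M\leq0$.

\smallskip\noindent\emph{Step 1: a maximizer.}
By \eqref{eq:moment}, $M$ is finite and a maximizing sequence $(\nu_n)$ has bounded second moments. We may assume that it converges weakly to some $\nu$. Let $\tilde\mu$ be the probability measure proportional to $e^{\rho|x|^2/2}\mu$. Then
$$\cF(\nu)=\mathrm{const}-H(\nu|\tilde\mu)-\rho\max_{X\sim\nu,\,Y\sim\mu}\E[X\cdot Y].$$
The entropy is lower semicontinuous. So is the last maximum along $(\nu_n)$. To see this, take an optimal pair $(X,Y)$ for $\nu$, and $X_n\sim\nu_n$ converging to $X$ in probability. Then $X_n\to X$ weakly in $L^2$, so $\E[X_n\cdot Y]\to\E[X\cdot Y]$. Thus $\cF(\nu)=M$.

Put $b=b(\nu)$ and $m=\int\nabla V\,d\nu$. Translating $\nu$ by $z$ changes $W_2^2$ by $2z\cdot b+|z|^2$, and changes $H$ by $\int(V(x+z)-V(x))\,d\nu$. Differentiating at $z=0$ gives
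\begin{equation}\label{eq:translate}
m=\rho\,b.
\end{equation}

\smallskip\noindent\emph{Step 2: potentials.}
Consider measurable functions $f:\R^d\to\R$ in $L^1(\mu)$ and $g:\R^d\to[-\infty,\infty)$, with $g$ not almost everywhere $-\infty$. Call the pair $(f,g)$ admissible if
$$g(x)-f(y)\leq\frac\rho2|x-y|^2\qquad\text{for all }x,y.$$
In that case $g\leq f(0)+\rho|x|^2/2$. By Lemma \ref{lem:growth}, the measure $(1+|g|)e^g\mu$ therefore has moments of all orders. If $\nu'$ is the probability measure proportional to $e^g\mu$, we obtain
\begin{equation}\label{eq:dual}
\log\int e^gd\mu-\int f\,d\mu=\int g\,d\nu'-\int f\,d\mu-H(\nu'|\mu)\leq\cF(\nu')\leq M.
\end{equation}

Let $\nabla\psi$ be the Brenier map from $\mu$ to $\nu$ \cite[Chapter 2]{Vil03}. The convex function $\psi$ is finite everywhere, because $\mu$ has full support. It belongs to $L^2(\mu)$ by the Poincar\'e inequality. From now on, let
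$$f=\rho\big(\psi-|\cdot|^2/2\big),\qquad g=\rho\big(|\cdot|^2/2-\psi^*\big).$$
This pair is admissible, and
\begin{equation}\label{eq:kantorovich}
\int g\,d\nu-\int f\,d\mu=\frac\rho2W_2(\nu,\mu)^2.
\end{equation}
By the variational formula for the entropy and \eqref{eq:dual},
$$M=\int g\,d\nu-H(\nu|\mu)-\int f\,d\mu\leq\log\int e^gd\mu-\int f\,d\mu\leq M.$$
Equality in the first inequality means that $\nu$ is proportional to $e^g\mu$. After adding the same constant to $f$ and $g$, we have $\nu=e^g\mu$ and $M=-\int f\,d\mu$.

\smallskip\noindent\emph{Step 3: a random contraction.}
For $z\in\{-1,1\}^d$ and $K\epsilon^2\leq1$, define
$$\Phi(x)=x+\epsilon z-\frac{\epsilon^2}2\nabla V(x),\qquad\kappa=(1-t\epsilon^2/2)^{-2}=1+t\epsilon^2+O(\epsilon^4).$$
We have $\frac12\Id\leq\nabla\Phi\leq\kappa^{-1/2}\Id$, so $\Phi$ is a diffeomorphism of $\R^d$. The density of $\Phi_\#\mu$ with respect to $\mu$ is
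$$p(y)=\frac{e^{V(y)-V(x)}}{\det\nabla\Phi(x)},\qquad x=\Phi^{-1}(y).$$
It is bounded uniformly in $\epsilon$ and $y$, since
$$V(y)-V(x)\leq\nabla V(x)\cdot(y-x)+\frac K2|y-x|^2\leq\epsilon z\cdot\nabla V(x)-\frac{\epsilon^2}4|\nabla V(x)|^2+d\leq2d.$$
By regularity of $\mu$, each derivative in $\epsilon$ of $x$, and hence of $\log p(y)$, is bounded by a polynomial in $|y|$, uniformly in $\epsilon$. So for some $N$,
$$p=1+\epsilon\,Q_z+\epsilon^2R_z+O\big(|\epsilon|^3(1+|y|)^N\big),$$
where $Q_z$ and $R_z$ have polynomial growth. To identify them, expand $\int\phi\,p\,d\mu=\int\phi\circ\Phi\,d\mu$ for $\phi\in C_c^\infty$:
$$\int\phi\,Q_z\,d\mu=\int z\cdot\nabla\phi\,d\mu,\qquad\int\phi\,R_z\,d\mu=\frac12\int\big(\langle\nabla^2\phi\,z,z\rangle-\nabla V\cdot\nabla\phi\big)\,d\mu.$$
Thus $Q_z=z\cdot\nabla V$. Let $\E_z$ denote the average over $z\in\{-1,1\}^d$. Since $\int\cL\phi\,d\mu=0$, we also have $\E_zR_z=0$.

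The Lipschitz bound on $\Phi$ shows that $(\kappa f\circ\Phi,\kappa g\circ\Phi)$ is admissible. Apply \eqref{eq:dual} to this pair, and then Jensen's inequality for the probability measure $p\nu/P$, where $P=\int p\,d\nu$:
$$M\geq\log\int e^{(\kappa-1)g}p\,d\nu-\kappa\int fp\,d\mu\geq\log P+\frac{\kappa-1}P\int gp\,d\nu-\kappa\int fp\,d\mu.$$
The integrability established in Step 2 allows us to insert the expansion of $p$. We get
$$\E_z\log P=-\frac{\epsilon^2}2|m|^2+O(|\epsilon|^3),\qquad\E_z\int fp\,d\mu=\int f\,d\mu+O(|\epsilon|^3),$$
and $P^{-1}\int gp\,d\nu=\int g\,d\nu+O(|\epsilon|)$. Hence
$$M\geq M+\epsilon^2\left(t\int g\,d\nu-t\int f\,d\mu-\frac12|m|^2\right)+O(|\epsilon|^3).$$
By \eqref{eq:kantorovich}, this implies $t\rho\,W_2(\nu,\mu)^2\leq|m|^2$. Together with \eqref{eq:translate} and \eqref{eq:bary},
$$t\rho\,W_2(\nu,\mu)^2\leq\rho^2|b|^2\leq2\rho^2\sigma^2H(\nu|\mu)=2t\,H(\nu|\mu).$$
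Therefore $M=\cF(\nu)\leq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

The upper bound is proved in two stages. An optimizer of the logarithmic Sobolev deficit satisfies a Poincar\'e inequality, so only such measures need to be tested. For them, we prove a version of the HWI inequality in which the Wasserstein distance is replaced by the distance between barycenters. The latter is controlled by \eqref{eq:bary}.

Let $\cP$ be the set of probability measures $\nu=w^2dx$ with $w\in H^1(\R^d)$ and $|x|w\in L^2(\R^d)$. For regular $\mu$ and $\nu\in\cP$,
\begin{equation}\label{eq:flat}
\begin{aligned}
I(\nu|\mu)&=4\int|\nabla w|^2dx+\int(|\nabla V|^2-2\Delta V)\,w^2dx,\\
H(\nu|\mu)&=\int w^2\log w^2dx+\int Vw^2dx.
\end{aligned}
\end{equation}
Suppose that $w_n$ is bounded in $H^1$ and $|x|w_n$ is bounded in $L^2$. Then a subsequence of $(w_n)$ converges in $L^q$ for all $q$ in a neighbourhood of $2$, and $\int w_n^2\log w_n^2$ converges along it. In particular, by density of $C_c^\infty$, the logarithmic Sobolev inequality holds on all of $\cP$ with constant $C_{LS}(\mu)$.

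The next lemma follows the method of \cite{Rot81}. The identity \eqref{eq:reference} and the use of the derivatives of $g$ as test functions also appear in \cite{OAI26}.

\begin{lem}\label{lem:optimizer}
Let $\mu$ be regular and $t$-log-concave, and let $\rho>0$ satisfy
\begin{equation}\label{eq:coercive}
|\nabla V|^2-2\rho V\geq c|x|^2-C.
\end{equation}
Then $\cG(\nu)=I(\nu|\mu)-2\rho H(\nu|\mu)$ attains its infimum on $\cP$. Every minimizer is of the form $\nu=e^g\mu$ with $g$ smooth, and satisfies
$$C_P(\nu)\leq\frac1\rho,\qquad t\,I(\nu|\mu)\leq\rho\,|m|^2,\qquad\text{where }m=\int\nabla g\,d\nu=\int\nabla V\,d\nu.$$
\end{lem}

\begin{proof}
The Euclidean logarithmic Sobolev inequality gives $2\rho\int w^2\log w^2\leq2\int|\nabla w|^2+C$. With \eqref{eq:flat} and \eqref{eq:coercive}, it follows that
\begin{equation}\label{eq:lower}
\cG(\nu)\geq2\int|\nabla w|^2dx+c\int|x|^2w^2dx-C.
\end{equation}
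A minimizer exists by the compactness noted above, weak lower semicontinuity of the Dirichlet integral, and Fatou's lemma.

Let $\nu=w^2dx$ be a minimizer, with $w\geq0$, and let $G=\cG(\nu)$. The Euler--Lagrange equation is
$$-4\Delta w+(|\nabla V|^2-2\Delta V-2\rho V)\,w-2\rho\,w\log w^2=Gw.$$
Elliptic regularity gives $w\in C^2$. The strong maximum principle of \cite{Vaz84}, which covers the nonlinearity $w\log w$, gives $w>0$, and then $w$ is smooth. In terms of $g=\log w^2+V$, the equation reads
\begin{equation}\label{eq:EL}
2\cL g+|\nabla g|^2+2\rho g=-G.
\end{equation}
The two expressions for $m$ agree because $\int w\nabla w\,dx=0$. Write $\cL_\nu=\cL+\nabla g\cdot\nabla$ for the generator associated with $\nu$.

Let $\nu'=u\nu$ be a probability measure, where $u$ is smooth, positive, and equal to a constant $u_\infty$ outside a compact set. By \eqref{eq:EL}, $-2\cL_\nu g=G+2\rho g-|\nabla g|^2$, and this function has mean zero under $\nu$ by definition of $G$. Hence
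$$2\int\nabla u\cdot\nabla g\,d\nu=-2\int(u-u_\infty)\cL_\nu g\,d\nu=\int(G+2\rho g-|\nabla g|^2)\,d\nu'.$$
Expanding the square in $I(\nu'|\mu)=\int|\nabla\log u+\nabla g|^2d\nu'$, we find
\begin{equation}\label{eq:reference}
I(\nu'|\nu)-2\rho H(\nu'|\nu)=\cG(\nu')-G\geq0.
\end{equation}
Take $u$ proportional to $(1+\epsilon\phi)^2$ with $\phi\in C_c^\infty$, and let $\epsilon\to0$. This gives $\rho\Var_\nu(\phi)\leq\int|\nabla\phi|^2d\nu$, so $C_P(\nu)\leq1/\rho$.

Differentiating \eqref{eq:EL} gives $\cL_\nu\nabla g=\nabla^2V\nabla g-\rho\nabla g$, where $\cL_\nu$ acts on each component. For $\zeta\in C_c^\infty$, apply the Poincar\'e inequality to the components of $\zeta\nabla g$ and integrate by parts:
\begin{align*}
\rho\left(\int\zeta^2|\nabla g|^2d\nu-\Big|\int\zeta\nabla g\,d\nu\Big|^2\right)
&\leq\int|\nabla\zeta|^2|\nabla g|^2d\nu-\int\zeta^2\,\nabla g\cdot\cL_\nu\nabla g\,d\nu\\
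&\leq\int|\nabla\zeta|^2|\nabla g|^2d\nu+(\rho-t)\int\zeta^2|\nabla g|^2d\nu.
\end{align*}
Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. Since $\int|\nabla g|^2d\nu=I(\nu|\mu)$ is finite, we obtain $tI(\nu|\mu)\leq\rho|m|^2$.
\end{proof}

When $\mu$ is the standard Gaussian measure, the following proposition reduces to a case of the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux \cite{FIL16}. Its proof uses F\"ollmer's process, as in \cite{Leh13,ELS20}.

\begin{prop}\label{prop:HWI}
Let $\mu$ be regular, centered and $1$-log-concave. Let $\nu=e^g\mu\in\cP$, with $g$ smooth and $C_P(\nu)\leq1$. Put $b=b(\nu)$ and $m=\int\nabla g\,d\nu$. Then
$$H(\nu|\mu)\leq m\cdot b-\frac12|b|^2+\frac14\big(I(\nu|\mu)-|m|^2\big).$$
\end{prop}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure, and write $\nu=F\gamma$ and $\mu=e^{-W}\gamma$. Then $0\leq\nabla^2W\leq K\,\Id$ and $g=\log F+W$. Let $(P_r)$ be the heat semigroup with generator $\Delta/2$.

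We recall the properties of F\"ollmer's process \cite{Fol86,Leh13}. Take $X_1\sim\nu$ and set $X_\tau=\tau X_1+\beta_\tau$ for $0\leq\tau\leq1$, where $\beta$ is an independent standard Brownian bridge. This process is Markov. In its own filtration $(\cF_\tau)$, there is a Brownian motion $B$ such that
$$X_\tau=B_\tau+\int_0^\tau u_r\,dr,\qquad u_\tau=\nabla\log P_{1-\tau}F(X_\tau)=\E[\nabla\log F(X_1)\mid\cF_\tau],$$
and $H(\nu|\gamma)=\frac12\E\int_0^1|u_\tau|^2d\tau$. In particular, $\E u_\tau=\int\nabla\log F\,d\nu=b$.

The drift $\nabla\log P_{1-\tau}(e^{-W})$ associated with $\mu$ is $K$-Lipschitz in space. Indeed, $P_r(e^{-W})$ is log-concave by Pr\'ekopa's theorem, and $e^{K|x|^2/2}P_r(e^{-W})$ is an average of log-convex functions. So the F\"ollmer process of $\mu$ can be constructed as a strong solution driven by the same Brownian motion:
$$Y_\tau=B_\tau+\int_0^\tau v_r\,dr,\qquad Y_1\sim\mu,\qquad\E v_\tau=0,\qquad H(\mu|\gamma)=\frac12\E\int_0^1|v_\tau|^2d\tau.$$
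Put $\delta=u-v$. This process is adapted, $\E\delta_\tau=b$, and $X_1-Y_1=\int_0^1\delta_\tau d\tau$. We have
$$H(\nu|\mu)=H(\nu|\gamma)+\E W(X_1),\qquad0=H(\mu|\gamma)+\E W(Y_1).$$
Subtracting, and using the convexity of $W$,
\begin{align*}
H(\nu|\mu)&\leq\E\int_0^1\Big(u_\tau\cdot\delta_\tau-\frac12|\delta_\tau|^2+\nabla W(X_1)\cdot\delta_\tau\Big)d\tau
=\E\int_0^1\Big(M_\tau\cdot\delta_\tau-\frac12|\delta_\tau|^2\Big)d\tau,
\end{align*}
where $M_\tau=\E[\nabla g(X_1)\mid\cF_\tau]=\E[\nabla g(X_1)\mid X_\tau]$. Now separate the means $m$ and $b$ of $M_\tau$ and $\delta_\tau$, and use $x\cdot y-|y|^2/2\leq|x|^2/2$ on the centered parts:
\begin{equation}\label{eq:follmer}
H(\nu|\mu)\leq m\cdot b-\frac12|b|^2+\frac12\int_0^1\E|M_\tau-m|^2d\tau.
\end{equation}

It remains to bound the maximal correlation between $X_1$ and $X_\tau$. The argument is a known one (compare \cite{KO25}). For $0<\tau<1$, write $X_\tau=\tau X_1+\sqrt{\tau(1-\tau)}\,Z$, with $Z$ standard Gaussian and independent of $X_1$. Let $\psi$ be bounded and measurable, and set $\bar\psi(x)=\E[\psi(X_\tau)\mid X_1=x]$. Gaussian differentiation and Bessel's inequality give
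$$|\nabla\bar\psi(x)|^2=\frac\tau{1-\tau}\big|\E[Z\psi(X_\tau)\mid X_1=x]\big|^2\leq\frac\tau{1-\tau}\Var(\psi(X_\tau)\mid X_1=x).$$
Since $C_P(\nu)\leq1$, it follows that
$$\Var\bar\psi(X_1)\leq\frac\tau{1-\tau}\big(\Var\psi(X_\tau)-\Var\bar\psi(X_1)\big),$$
that is, $\Var\bar\psi(X_1)\leq\tau\Var\psi(X_\tau)$. So conditional expectation given $X_1$ has norm at most $\sqrt\tau$ on the centered square-integrable functions of $X_\tau$. Its adjoint has the same norm. Applying the adjoint to each component of $\nabla g(X_1)-m$ gives
$$\E|M_\tau-m|^2\leq\tau\big(I(\nu|\mu)-|m|^2\big).$$
Inserting this in \eqref{eq:follmer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $\mu$ be regular and centered, with $t=1$. The case $s=1$ is the Bakry--\'Emery theorem, so we assume $s<1$. Fix $\rho$ with
$$1<\rho<\frac{(1+s)^2}{4s}.$$
We first check \eqref{eq:coercive}. Set $q(x)=V(x)/|x|^2$. As $|x|\to\infty$, $q$ stays bounded, and $\liminf q\geq1/(2s)$ by Lemma \ref{lem:growth}. Uniform convexity gives $\nabla V(x)\cdot x\geq V(x)-V(0)+|x|^2/2$, so
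$$|\nabla V|^2-2\rho V\geq|x|^2\big((q+\tfrac12)^2-2\rho q-o(1)\big).$$
The function $(q+\frac12)^2/(2q)$ is increasing for $q\geq1/2$, and its value at $q=1/(2s)$ is $(1+s)^2/(4s)>\rho$. This proves \eqref{eq:coercive}.

Let $\nu$ be a minimizer given by Lemma \ref{lem:optimizer}, and abbreviate $H=H(\nu|\mu)$ and $I=I(\nu|\mu)$. Since $C_P(\nu)\leq1/\rho<1$, Proposition \ref{prop:HWI} applies. Set $\theta=2s/(1+s)$. The assumption $s\geq1/3$ says exactly that $\theta\geq1/2$. Using this, the inequality $2m\cdot b\leq\theta|m|^2+|b|^2/\theta$, and \eqref{eq:bary}, we obtain
\begin{align*}
2H&\leq2m\cdot b-|b|^2+\frac12(I-|m|^2)\\
&\leq\theta|m|^2+\frac{1-s}{2s}|b|^2+\theta(I-|m|^2)\leq\theta I+(1-s)H.
\end{align*}
Thus $2H\leq4s(1+s)^{-2}I\leq I/\rho$. The minimum of $\cG$ is therefore nonnegative, which means that $C_{LS}(\mu)\leq1/\rho$. Letting $\rho$ increase to $(1+s)^2/(4s)$ gives \eqref{eq:sharp}.
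\end{proof}

For the lower bound, we choose a potential that lies above the parabola $x^2/(2s)$ and touches it along a sparse sequence. It reaches each contact point with the smallest slope that uniform convexity allows.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Take $t=1$, and put $\lambda=1/s-1>0$ and $x_k=k!\,L^k$ for $k\geq0$, where $L\geq2$ will be chosen below. Let $\phi$ be the even function that vanishes on $[-1,1]$ and satisfies
$$\phi(x)=\frac\lambda2(x-x_{k-1})(x_k-x)\qquad\text{on }[x_{k-1},x_k],\quad k\geq1.$$
Let $\mu=e^{-V}dx$, with $V=x^2/(2s)+\phi+\mathrm{const}$. Up to a constant, $V-x^2/2$ is obtained from $\lambda x^2/2$ by replacing arcs of its graph with their chords. It is thus convex, and $\mu$ is even, non-Gaussian and $1$-log-concave.

We claim that $\sigma^2(\mu)\leq s$ when $L$ is large. Completing the square gives
$$e^{\Lambda(h)}=e^{sh^2/2}\,\frac{F(sh)}{F(0)},\qquad F(y)=\int e^{-(x-y)^2/(2s)-\phi(x)}dx.$$
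Write $F=F_0+F_1$, where $F_0$ is the integral over $[-1,1]$. The function $F_0$ is even, strictly decreasing on $[0,\infty)$, and has $F_0''(0)<0$. So $F_0(0)-F_0(y)\geq c_s\min(y^2,1)$, where $c_s>0$ depends only on $s$. On the other hand,
$$\eta:=\int_{|x|>1}e^{-\phi}dx\leq\sum_{k\geq1}\frac{16}{\lambda(x_k-x_{k-1})}\longrightarrow0\qquad\text{as }L\to\infty.$$
The function $F_1$ is even, with $0\leq F_1\leq\eta$ and $|F_1''|\leq\eta/s$. Hence $F_1(y)-F_1(0)\leq(\eta/s)\min(y^2,1)$. Choose $L$ such that $\eta\leq sc_s$. Then $F\leq F(0)$, which proves the claim.

Fix $w\in C_c^\infty((-1,0))$ with $\int w^2=1$, and let $\nu_k=w(x-x_k)^2dx$. On the support of $\nu_k$, as $k\to\infty$,
$$V(x)=\frac{x_k^2}{2s}+O(x_k),\qquad V'(x)=x+\frac\lambda2(x_{k-1}+x_k)=\Big(\frac{1+s}{2s}+o(1)\Big)x_k.$$
Consequently
$$b(\nu_k)\sim x_k,\qquad2H(\nu_k|\mu)\sim\frac{x_k^2}s,\qquad I(\nu_k|\mu)\sim\frac{(1+s)^2}{4s^2}\,x_k^2.$$
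The first two relations and \eqref{eq:bary} give $\sigma^2(\mu)\geq s$. The last two give $C_{LS}(\mu)\geq4s/(1+s)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tilt}}

Lemma \ref{lem:optimizer} provides the same lower bound on $|m|$ as in Klartag's argument. What is missing is the relation \eqref{eq:translate} between $m$ and the barycenter. We recover it, up to a small error, by also minimizing over the tilt.

\begin{proof}
Let $\mu$ be regular. If $t\chi=1$ the claim is the Bakry--\'Emery theorem, so we assume $t\chi<1$. Set $\rho_*=\inf_h1/C_{LS}(\mu_h)\geq t$, and suppose for a contradiction that $\rho_*<\sqrt{t/\chi}$. We can then fix $\rho$ such that
\begin{equation}\label{eq:rho}
\rho_*<\rho<\sqrt{t/\chi}<1/\chi,\qquad t\rho_*>\chi\rho^3.
\end{equation}
Let $V_h(x)=V(x)-h\cdot x+\Lambda(h)$ be the potential of $\mu_h$, and let $x_h$ be its minimum point.

We first prove a version of \eqref{eq:coercive} that is uniform in $h$. Given $x$, put $k=\nabla V(x)$, so that $x=x_k$ and $\nabla V_h(x)=k-h$. Since $\mu_k$ is a $t$-log-concave probability measure,
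$$V_k(x)\leq\frac d2\log\frac{2\pi}t,\qquad t\int|y-x|^2d\mu_k(y)\leq\int\nabla V_k(y)\cdot(y-x)\,d\mu_k(y)=d.$$
In particular $|x-\nabla\Lambda(k)|\leq\sqrt{d/t}$. Using $\nabla^2\Lambda\leq\chi\,\Id$, we get
\begin{align*}
V_h(x)&=V_k(x)+(k-h)\cdot x+\Lambda(h)-\Lambda(k)\\
&\leq\frac d2\log\frac{2\pi}t+\sqrt{\frac dt}\,|\nabla V_h(x)|+\frac\chi2|\nabla V_h(x)|^2.
\end{align*}
Now $\rho\chi<1$ and $|\nabla V_h(x)|\geq t|x-x_h|$. Therefore
$$|\nabla V_h|^2-2\rho V_h\geq c|x-x_h|^2-C,$$
with $c$ and $C$ independent of $h$. As in \eqref{eq:lower}, the functional
$$\cG(\nu,h)=I(\nu|\mu_h)-2\rho H(\nu|\mu_h)$$
is bounded below by $2\int|\nabla w|^2dx+c\int|x-x_h|^2w^2dx-C$, again uniformly in $h$.

The infimum of $\cG$ over $\cP\times\R^d$ is thus finite. It is negative because $\rho>\rho_*$, and we denote it by $-2\delta$. For all small $\eta>0$, the penalized functional $\cG(\nu,h)+\eta\sqrt{1+|h|^2}$ has infimum at most $-\delta$. This infimum is attained. Indeed, $h$ stays bounded along a minimizing sequence, so the compactness argument of Lemma \ref{lem:optimizer} applies to $\cG(\cdot,0)$, and
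\begin{equation}\label{eq:tiltdiff}
\cG(\nu,h)=\cG(\nu,0)-2h\cdot\int\nabla V\,d\nu+|h|^2+2\rho\big(h\cdot b(\nu)-\Lambda(h)\big).
\end{equation}
The additional terms pass to the limit, because their integrands grow at most linearly and the second moments are bounded.

Let $(\nu,h)$ be a minimizer. Write $H=H(\nu|\mu_h)$, $I=I(\nu|\mu_h)$ and $m=\int\nabla V_h\,d\nu$. Since $\cG(\nu,h)\leq-\delta$, we have $2H\geq\delta/\rho$. Lemma \ref{lem:optimizer} applied to $\mu_h$, and the definition of $\rho_*$, give
$$\rho|m|^2\geq tI\geq2t\rho_*H.$$
Differentiating \eqref{eq:tiltdiff} and the penalty in $h$ gives
$$\big|m-\rho\,(b(\nu)-b(\mu_h))\big|\leq\eta/2.$$
Finally $\sigma^2(\mu_h)\leq\chi$, so $|b(\nu)-b(\mu_h)|^2\leq2\chi H$ by \eqref{eq:bary}. Combining these estimates,
$$\frac\eta2\geq\Big(\sqrt{t\rho_*/\rho}-\rho\sqrt\chi\Big)\sqrt{2H}\geq\Big(\sqrt{t\rho_*/\rho}-\rho\sqrt\chi\Big)\sqrt{\delta/\rho}.$$
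By \eqref{eq:rho}, the right-hand side is positive. It does not depend on $\eta$, so we reach a contradiction when $\eta$ is small.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:rigid} and \ref{cor:stab}}

Both corollaries reduce to a statement about the variance of a linear function. For this we use the following result of Courtade and Fathi.

\begin{prop}[{\cite[Theorem 1.5, with $k=1$]{CF20}}]\label{prop:CF}
Let $\pi$ be a probability measure on $\R^d$ with $C_P(\pi)\leq1$, and let $\delta\geq0$. Suppose that $\Var_\pi(x\cdot e)\geq(1+\delta)^{-1}$ for some unit vector $e$. Then, after a rotation and a translation, the $W_1$ distance from $\pi$ to $\bar\pi\otimes\gamma_1$ is at most $\sqrt{\delta}$ times the numerical constant $\Gamma(1/2)$. Here $\bar\pi$ is the law of the first $d-1$ coordinates.
\end{prop}

\begin{proof}[Proof of Corollary \ref{cor:rigid}]
Let $\mu$ be centered, with $t=1$. We have $\sigma^2\leq C_T\leq C_{LS}\leq1$. If $\sigma^2<1$, Theorem \ref{thm:sharp}(i) with $s=\max(\sigma^2,1/3)$ gives $C_{LS}<1$. So the first three conditions are equivalent. The fourth implies the third by Lemma \ref{lem:growth}.

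Suppose now that $\sigma^2=1$ and that the fourth condition fails. The lower limit is always at least $1/2$, so $V\geq\alpha|x|^2/2-C$ for some $\alpha>1$. Hence $\limsup_{|h|\to\infty}2\Lambda(h)/|h|^2\leq1/\alpha<1$. For $r>0$ and a unit vector $e$, Taylor's formula gives
$$\frac{2\Lambda(re)}{r^2}=2\int_0^1(1-\tau)\,\langle\Cov(\mu_{\tau re})\,e,e\rangle\,d\tau.$$
The right-hand side is continuous on $[0,\infty)\times\mathbb S^{d-1}$, so it attains its supremum $\sigma^2=1$ at some $(r,e)$. All the covariances are at most $\Id$. By continuity in $\tau$, this forces $\Var_\mu(x\cdot e)=1$. By Proposition \ref{prop:CF} with $\delta=0$, the measure $\mu$ has a standard Gaussian factor. Along a line in the direction of that factor, through an interior point of the support, $V(x)/|x|^2\to1/2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stab}]
Take $t=1$. Theorem \ref{thm:tilt} gives $\chi(\mu)\geq(1+\epsilon)^{-2}>(1+3\epsilon)^{-1}$. So there are $h\in\R^d$ and a unit vector $e$ with $\Var_{\mu_h}(x\cdot e)\geq(1+3\epsilon)^{-1}$. The measure $\mu_h$ is $1$-log-concave, so $C_P(\mu_h)\leq1$. Proposition \ref{prop:CF} applies with $\delta=3\epsilon$, and rescaling gives the stated bound.
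\end{proof}

\end{document}
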